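# Multivariate quantile regression without error amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate quantile regression of Galvao and Montes-Rojas (2025) fits $m$ outcomes one after another, each on the observations left by the earlier fits. We ask whether errors must build up along this sequence. For the sequential estimator they can. In a correctly specified model with five regressors it is inconsistent when $13\log n\le m=o(\sqrt n)$, and in a Gaussian model its asymptotic variance is exponential in $m$. Our main result removes this cost. We assume i.i.d. data, bounded regressors, linearity at the chosen quantile indices, two-sided density bounds, and a Lipschitz condition in the outcomes. We construct, from $O(m^2)$ convex programs, an estimator that is asymptotically normal when the dimensions and regularity constants are at most a small power of $n$. The variance of each equation is at most that of a single median regression with the same lower density bound. No model for the dependence among outcomes is needed, and that dependence need not vary smoothly with the covariates. Without the Lipschitz condition, polynomially many observations still suffice, but statistical query algorithms can need resources exponential in the number of regressors.

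## 1 Introduction

A vector of outcomes has no canonical quantile, so quantile regression (QR; Koenker and Bassett, 1978) has been extended to several outcomes in more than one way. Directional methods study projections of the outcome (Hallin, Paindaveine and Šiman, 2010). Vector QR uses optimal transport (Carlier, Chernozhukov and Galichon, 2016).

Galvao and Montes-Rojas (2025), hereafter GM, start from the distribution function. Their multivariate quantile regression (MQR) seeks linear functions of the covariates below which all $m$ outcomes lie with conditional probability $\tau$. Their estimator runs a QR of the first outcome, discards the observations above the fit, runs a QR of the second outcome on the rest, and continues in this way. Their theory treats fixed $m$ and smooths the discarding rule. They leave high dimensions to future work.

The appeal of MQR is that it promises a multivariate quantile at the price of $m$ univariate ones. But each fit selects the sample for all later fits, and so passes its errors on to them. This paper asks whether the promise can be kept, and gives three answers.

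First, the sequential estimator does not keep it (Theorem 1). Errors can grow geometrically from one equation to the next, so that a logarithmic number of outcomes destroys consistency. This happens even when the linear model is correct for every ordering and every choice of quantile indices.

Second, a different estimator does keep it (Theorem 2, the main result). Suppose that the regressors are bounded and the model holds at the chosen indices. Suppose also that the relevant densities lie between $f$ and $Kf$ and satisfy a Lipschitz condition in the outcomes. Then, once $n$ exceeds a polynomial in the dimensions and regularity constants, each equation is estimated with asymptotic variance at most
$$\frac{1}{4f^2}\,E[XX^\top]^{-1}.$$
This is the classical variance of one median regression, and $m$ enters it only through $f$. The dependence among the outcomes is otherwise unrestricted and may be any measurable function of the covariates. Standard errors come from a sample variance.

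Third, the Lipschitz condition matters for computation (Theorem 3). Without it, the coefficients can still be recovered from polynomially many observations. However, every statistical query algorithm then needs, in the worst case, exponentially many queries or exponentially fine precision.

The idea behind the new estimator is to give discarded observations a fractional weight in the later equations. The weights are chosen to cancel the first-order effect of all earlier errors. They are also confined to $[0,1]$, and this is what controls the variance.

Section 2 explains the mechanism with two outcomes. Section 3 contains the general model and the results. Section 4 relates them to earlier work, and Section 5 concludes. The proofs are in the Appendix.

## 2 Motivation and the bivariate case

The calculations in this section are first order and serve only as motivation.

### 2.1 The unconditional case

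Thresholds $(q_1,q_2)$ divide the plane into three cells. Put $T=1$ if $Y_1>q_1$, put $T=2$ if $Y_1\le q_1$ and $Y_2>q_2$, and put $T=3$ otherwise. The sequential estimator chooses the thresholds so that the cells have prescribed frequencies.

If $q_1$ is too high, some probability mass is released from the first cell. A fraction $r=P(Y_2>q_2\mid Y_1=q_1)$ of it lands in the second cell, and $q_2$ rises to release that amount in turn. Measured in probability, the error is multiplied by $r\le1$. It cannot grow.

### 2.2 The regression case

With covariates, a coefficient error $\Delta_j$ releases the mass $g_j(x)x^\top\Delta_j$, where $g_j$ is the density at the $j$th threshold. The second regression cannot offset the incoming mass at each $x$. It only matches moments:
$$E[g_2(X)XX^\top]\Delta_2=E[g_1(X)r(X)XX^\top]\Delta_1+\text{noise}.$$
This is an oblique projection, and it can release more mass than it receives.

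**Example 1.** Let $D$ be uniform on $\{1,2,3\}$ and let $S$ be an independent random sign. Let $w_1,w_2,w_3$ be unit vectors in the plane with sum zero, and set
$$X=(I[D=1],\,I[D=2],\,I[D=3],\,Sw_D^\top)^\top .$$
Suppose that $g_2$ equals $f,4f,4f$ in the three groups, and that mass $yS$ arrives in group 1. The slope then moves by $yw_1/(3f)$. This releases mass $-2yS/3$ in each of groups 2 and 3. If both amounts flow into later equations, the error has grown by the factor $4/3$.

To remove the effect, count the first cell with a weight $h(X)$ in the second equation. The derivative of $E[X\{h(X)I[T=1]+I[T=2]\}]$ in the first coefficient vector is
$$E[g_1(X)\{r(X)-h(X)\}XX^\top].$$
It vanishes for $h=r$, but $r$ may be too irregular to estimate. However, $h$ only has to match finitely many weighted moments of $r$. A quadratic form clipped to $[0,1]$ can do this in the sample, whether or not it approximates $r$.

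## 3 The general multivariate model

### 3.1 The model

Let $Y\in\mathbb R^m$ and $X\in\mathbb R^k$. Fix an ordering of the outcomes and indices $\tau_1,\dots,\tau_m\in(0,1)$ with product $\tau$. These select one point of GM's $\tau$-quantile graph. Put
$$\pi_0=1,\qquad \pi_j=\tau_1\cdots\tau_j,\qquad \kappa_j=\pi_{j-1}-\pi_j,\qquad \kappa_{m+1}=\tau .$$
For $q\in\mathbb R^m$, let $T(q,Y)$ be the first $j$ with $Y_j>q_j$, or $m+1$ if there is none. Define $p_i(q\mid x)=P(T(q,Y)=i\mid X=x)$. For a $k\times m$ matrix $A=[a_1,\dots,a_m]$, write $T_A=T(A^\top X,Y)$. The symbol $\partial_l$ denotes differentiation in $q_l$.

**Assumption 1.**

- **(A1)** We observe $n\ge2$ independent copies of $(X,Y)$. Some linear combination of the regressors equals one. The matrix $\Sigma=E[XX^\top]$ is nonsingular, and $X^\top\Sigma^{-1}X\le\xi^2$.
- **(A2)** There is $B=[\beta_1,\dots,\beta_m]$ such that, for all $j$,
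$$P(Y_1\le X^\top\beta_1,\dots,Y_j\le X^\top\beta_j\mid X)=\pi_j .$$
Equivalently, $p_i(B^\top X\mid X)=\kappa_i$ for all $i$.
- **(A3)** On the cube $\mathcal Q(x)=\{q:\|q-B^\top x\|_\infty\le1\}$, each $p_i(\cdot\mid x)$ is continuously differentiable, and $g_j:=-\partial_jp_j$ lies in $[f,Kf]$, where $f>0$.

**Assumption 2.** There is $L\ge1$ such that, for all $l$, all $x$ and all $q,q'\in\mathcal Q(x)$,
$$\sum_{i=1}^{m+1}|\partial_lp_i(q\mid x)-\partial_lp_i(q'\mid x)|\le Lf\|q-q'\|_\infty .$$

Condition (A2) is imposed only at the chosen ordering and indices. In (A3), $g_j$ is the derivative in $q_j$ of the conditional distribution function of $(Y_1,\dots,Y_j)$. Assumption 2 holds with $L=O(m^2/f)$ if these distribution functions have bounded second derivatives in $q$.

The radius of the cube fixes the units of $Y$. Moving $q_j$ across the cube shows that
$$\kappa_j\ge f,\qquad \pi_j\ge f. \tag{1}$$
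In these units, therefore, $f\le1/m$. The product of $f^2$ and the variance of a coefficient is free of units, and it is the quantity that we compare.

Raising $q_l$ only moves observations from cell $l$ to later cells. Hence
$$\partial_lp_i=0\ \ (i<l),\qquad \partial_lp_i\ge0\ \ (i>l),\qquad \sum_{i>l}\partial_lp_i=g_l. \tag{2}$$

We write $\|a\|_\Sigma=(a^\top\Sigma a)^{1/2}$, and $\mathbb E_n$ for the sample average. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

### 3.2 The sequential MQR estimator

GM's estimator $\hat\beta^S_j$ is any solution of the $\tau_j$-QR of $Y_j$ on $X$ among the observations with $Y_l\le X^\top\hat\beta_l^S$ for all $l<j$.

**Theorem 1.**

*(a) Let $X$ be as in Example 1. For each $m=3M+1$ with $M\ge1$, there are a law of $Y$ given $X$ and indices with $\tau=1/2$ such that Assumptions 1 and 2 hold with $B=0$, $\xi^2=5$, $f=1/(40m)$, $K=4$ and $L=32$. If $n\to\infty$ with $13\log n\le m=o(\sqrt n)$, then*
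$$P\big(\|\hat\beta_j^S-\beta_j\|\ge1/20\ \text{ for every } j\ge13\log n\big)\to1 .$$

*(b) There is a fixed design with $k=6$ for which the following holds for all large $m$. Some Gaussian law of $Y$ given $X$ satisfies Assumptions 1 and 2 at $\tau_j=2^{-1/m}$, with $K=400$, $L=1$ and some $f$. As $n\to\infty$ with $m$ fixed, $\sqrt n(\hat\beta_m^S-\beta_m)$ has a normal limit, and one coordinate of the limit has variance at least $2^m/f^2$.*

*In both models, (A2) holds for every ordering and every choice of indices.*

Both models are simple. The outcomes depend on the covariates only through a group label, and the group dummies are among the regressors. The failure appears in the coefficients of two irrelevant regressors.

### 3.3 A balanced MQR estimator

A *weight of order $j$* is a function $h(i,x)\in[0,1]$ with $h(j,x)=1$ and $h(i,x)=0$ for $i>j$. Define
$$\bar h(x)=\sum_i\kappa_ih(i,x),\qquad \psi_h(A)=X\{h(T_A,X)-\bar h(X)\}.$$
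The moment function $\psi_h(A)$ depends only on $a_1,\dots,a_j$. By (A2), $E\psi_h(B)=0$ for every weight.

Split the data into a pilot sample of size $n_0$ and a main sample of size $n_1=n-n_0$, with averages $\mathbb E_0$ and $\mathbb E_1$. Given $\tilde\beta_1,\dots,\tilde\beta_{j-1}$, let $\tilde T$ be the first $l<j$ with $Y_l>X^\top\tilde\beta_l$, or $j$ if there is none. Let $\mathrm{QR}_j(h)$ be any minimizer over $a$ of
$$\mathbb E_0\Big[I[\tilde T=j]\,(Y_j-X^\top a)_++\big\{\bar h(X)-I[\tilde T<j]\,h(\tilde T,X)\big\}X^\top a\Big]. \tag{3}$$
This is a linear program, and $-\mathbb E_0\psi_h(\tilde\beta_1,\dots,\tilde\beta_{j-1},a)$ is a subgradient of (3) at $a$. If $h(l,x)=1-\tau_j$ for all $l<j$, then $\bar h=1-\tau_j$, and (3) is GM's objective up to a constant.

Let $\operatorname{clip}(u)=\min\{\max\{u,0\},1\}$ and $H(u)=\int_0^u\operatorname{clip}(t)\,dt$. Fix a bandwidth $b>0$. For $j=1,\dots,m$, carry out the following steps on the pilot sample.

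1. **Preliminary fit.** Compute $\check\beta_j=\mathrm{QR}_j(h)$ with GM's weight $1-\tau_j$. Let $\check A=[\tilde\beta_1,\dots,\tilde\beta_{j-1},\check\beta_j,0,\dots,0]$. For $l\le j$, with $e_l$ the $l$th unit vector, put
$$\check T=T_{\check A},\qquad \check T^l=T(\check A^\top X+be_l,Y).$$
The event $\check T^l\ne\check T$ marks the observations released by raising threshold $l$. On it, $\check T=l<\check T^l$.

2. **Backward balancing.** Build a weight $h_j$ of order $j$. For $l=j-1,\dots,1$, set $h_j(l,x)=\operatorname{clip}(x^\top\Theta x)$, where the $k\times k$ matrix $\Theta$ minimizes
$$\mathbb E_0\Big[I[\check T^l\ne\check T]\big\{H(X^\top\Theta X)-h_j(\check T^l,X)\,X^\top\Theta X\big\}\Big]. \tag{4}$$

3. **Refit.** Set $\tilde\beta_j=\mathrm{QR}_j(h_j)$ and $\tilde J_j=b^{-1}\mathbb E_0\big[XX^\top I[\check T^j\ne\check T]\big]$.

Since $H(u)=\min_t\{t^2/2+(u-t)_+\}$, problem (4) is a convex quadratic program. Its objective is at least $-1/2$ because $h_j(\check T^l,X)\in[0,1]$. A feasible quadratic program that is bounded below attains its minimum. The first-order condition is the balance equation
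$$\mathbb E_0\big[XX^\top\{h_j(\check T^l,X)-h_j(\check T,X)\}\big]=0,\qquad l<j. \tag{5}$$

**Definition 1.** With $\tilde B=[\tilde\beta_1,\dots,\tilde\beta_m]$, the *balanced MQR estimator* is
$$\hat\beta_j=\tilde\beta_j+\tilde J_j^{-1}\,\mathbb E_1\psi_{h_j}(\tilde B),\qquad j=1,\dots,m.$$
It is set to zero if any step is undefined.

The computation consists of $2m$ linear programs and $m(m-1)/2$ convex quadratic programs, each of size polynomial in $n$ and $k$.

### 3.4 Asymptotic properties of the balanced estimator

Let $v_j=\pi_j(1-\pi_j)$ if $\pi_j\ge1/2$, and $v_j=1/4$ otherwise. For a sufficiently large universal constant $C_0$, define
$$\epsilon=\frac{C_0\,\xi^2k}{f}\sqrt{\frac{m\log(mn)}{n_0}},\qquad \eta=\frac\epsilon b+Lb+3KLm\xi\epsilon .$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $m\eta\le1/4$. With probability at least $1-1/n$ over the pilot sample, all steps are well defined, and the following hold conditionally on that sample for every $j$.*

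*(i)* $\ \|E\hat\beta_j-\beta_j\|_\Sigma\le3m\eta\epsilon$.

*(ii)* $\ n_1\operatorname{Var}(\hat\beta_j)\preceq(1+7\eta)\,\dfrac{v_j}{f^2}\,\Sigma^{-1}$.

*(iii) For every $u\ne0$, with $\sigma^2=\operatorname{Var}(u^\top\hat\beta_j)$,*
$$\sup_t\big|P\big(u^\top(\hat\beta_j-\beta_j)\le t\sigma\big)-\Phi(t)\big|\le C\Big(\frac{\xi}{\sqrt{fn_1}}+Km\eta\epsilon\sqrt{fn_1}\Big).$$

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold along a sequence of models with $\max(m,k,\xi,K,L,1/f)\le n^{1/45}$. Take $n_0=\lceil n/\log n\rceil$ and $b=n^{-1/4}$. For any sequences $j$ and $u\neq0$, let $n_1\hat\sigma^2$ be the main-sample variance of $u^\top\tilde J_j^{-1}\psi_{h_j}(\tilde B)$. Then*
$$\frac{u^\top(\hat\beta_j-\beta_j)}{\hat\sigma}\overset d\to N(0,1),\qquad n\hat\sigma^2\le(1+o_p(1))\,\frac{v_j}{f^2}\,u^\top\Sigma^{-1}u .$$
*Moreover, $\max_j\|\hat\beta_j-\beta_j\|_\Sigma=o_p(1)$.*

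The exponent $1/45$ comes from letting six quantities grow together and is not optimized. In the model of Theorem 1(a), with $m\ge13\log n$ of logarithmic order, the sequential estimator is inconsistent while the balanced one gives valid confidence intervals. In the Gaussian model, a variance of at least $2^m/f^2$ is replaced by one of at most $C/f^2$.

For $\pi_j\ge1/2$, the bound is the Koenker–Bassett variance of a univariate $\pi_j$-QR with error density $f$. It is also the worst-case efficiency bound.

**Proposition 1.** *Fix a design satisfying (A1), the indices, and $j$ with $\pi_j\ge1/2$. For every small enough $f$, some law satisfies Assumptions 1 and 2 with $K=L=1$ and has the following property. The efficiency bound of Chamberlain (1987) for $\beta_j$ under the restrictions (A2) equals $v_jf^{-2}\Sigma^{-1}$.*

### 3.5 The role of smoothness

A *statistical query algorithm* (Kearns, 1998) sees the distribution only through approximate expectations. It submits functions $\varphi(X,Y)\in[-1,1]$, possibly adaptively and at random. For each one it receives an arbitrary number within a given tolerance of $E\varphi$. This is a standard model for moment and gradient methods, though it does not cover all algorithms.

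**Theorem 3.**

*(a) Let $\delta_n=\sqrt{mk\log(mn)/n}$. There is an estimator $B^\dagger$ such that, under Assumption 1 and the condition $C\xi^2\delta_n<f$, with probability at least $1-1/n$,*
$$\max_j\|\beta_j^\dagger-\beta_j\|_\Sigma\le C\xi\delta_n/f .$$

*(b) For every large $N$, let $k=2N+1$ and $m=32N^4$. There is a family of laws satisfying Assumption 1 with common indices, $\tau=1/2$, $\xi^2=3k$, $K=1$ and $f=1/(40m)$, with the following property. Take any statistical query algorithm that makes at most $e^{ck}$ queries of tolerance $e^{-ck}$. For some law in the family and some valid answers, it estimates $\beta_m$ to within $1/(5\sqrt k)$ in $\|\cdot\|_\Sigma$ with probability at most $e^{-ck}$.*

On the family in (b), the estimator in (a) reaches this accuracy with a number of observations polynomial in $k$. The obstacle is therefore computational.

## 4 Comparison with other approaches

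Without covariates, the sequential construction is that of Wald's (1943) tolerance rectangles. With covariates and $m=2$, it coincides up to signs with the linear case of the two-step CoVaR estimator of Dimitriadis and Hoga (2022). They prove asymptotic normality with the unsmoothed indicator. Their results and those of GM hold the number of equations fixed, so Theorem 1 does not contradict them. It shows how large the variance in such a limit theorem can be.

Geometric growth of errors under repeated projection is familiar in approximate dynamic programming (Gordon, 1995). For offline policy evaluation with linear models, Wang, Foster and Kakade (2020) show that no estimator avoids it. Theorem 1 exhibits a similar mechanism in MQR. Theorems 2 and 3(a) show that here it can be avoided, because (2) holds at every value of $x$. That sign pattern is the substitutes structure used by Berry, Gandhi and Haile (2013) to invert demand systems.

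The balanced estimator draws on several known ideas:

- Orthogonal moments with sample splitting are developed in Chernozhukov et al. (2018).
- Backward regressions through a link function appear in Bang and Robins (2005).
- Vermeulen and Vansteelandt (2015) and Tan (2020) fit possibly wrong working models so that derivatives of an estimating equation vanish.
- The matrix $\tilde J_j$ is a version of Powell's (1991) estimator.

What is new is that, in MQR, bounded weights can cancel the effect of arbitrarily many earlier equations although no working model is correct. The weights need not even converge.

Theorem 3(a) uses a minimum distance estimator in the style of Yatracos (1985). Part (b) ends with the usual correlation argument for statistical queries (Feldman et al., 2017). It hides a direction in a periodic function, as in Shamir (2018). Its new ingredient is a sequence of quantile equations that magnifies an exponentially small trace of that direction.

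## 5 Conclusion

Sequential estimation of a multivariate quantile can have a cost exponential in the number of outcomes, even in a correctly specified Gaussian model. Under Assumptions 1 and 2, balancing removes that cost and restores the univariate variance bound for every equation. Without Assumption 2, the statistical problem remains polynomial but becomes hard for statistical query algorithms.

The results have limits. The polynomial sample size in Theorem 2 has high degree, and we do not claim that it is sharp. The variance bound is optimal in the worst case, not at each distribution. Inference is for one point of the quantile graph at a time, and dependent data are not covered.

## Appendix

### Preliminaries

We use three standard results.

**(F1)** Suppose that membership in a set with $p$ real parameters is a Boolean function of $s$ polynomial inequalities of degree at most $d$. Then the class has VC dimension at most $2p\log_2(8eds)$ (Goldberg and Jerrum, 1995, Theorem 2.2).

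**(F2)** A class with VC subgraph dimension $V\ge1$ and envelope $F$ satisfies
$$E\sup_\varphi|(\mathbb E_n-E)\varphi|^2\le CV\,E[F^2]/n$$
(van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). If $F$ is constant, the bounded differences inequality then bounds the supremum by $CF\sqrt{(V+t)/n}$ with probability at least $1-e^{-t}$.

**(F3)** Suppose that a consistent estimator solves sample moment equations up to $o_p(n^{-1/2})$. Suppose that the moment functions form a Donsker class, are $L^2$-continuous, and have a nonsingular population Jacobian. Then the estimation error equals minus the inverse Jacobian times the sample moment at the truth, up to $o_p(n^{-1/2})$ (ibid., Theorem 3.3.1).

An expectation involving estimated quantities is taken over a new observation, with those quantities held fixed.

Most of our examples come from one construction. All its ingredients may depend on $x$.

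**Lemma 1.** *Take $q^*\in[-1,1]^m$ and numbers $g_l>0$. For each $l\le m$, take continuous functions $r_{li}\ge0$ on $[-2,2]$, $l<i\le m+1$, with sum one. Suppose that*
$$\mu_j=\kappa_j-g_j(2-q_j^*)-\sum_{l<j}g_l\int_{-2}^{q_l^*}r_{lj},\qquad \mu_0=1-\sum_{j=1}^m(\mu_j+4g_j) \tag{6}$$
*are nonnegative. Then there is a law of $Y$, with a density, such that for $q\in[-2,2]^m$ and $j\le m$,*
$$p_j(q\mid x)=\kappa_j-g_j(q_j-q_j^*)+\sum_{l<j}g_l\int_{q_l^*}^{q_l}r_{lj}. \tag{7}$$

*Proof.* Call a coordinate *high* if it is drawn uniformly from $[3,4]$, and *low* if it is drawn uniformly from $[-4,-3]$, with all such draws independent. Draw $Y$ from the following mixture.

- With probability $\mu_0$, all coordinates are low.
- With probability $\mu_j$, coordinate $j$ is high and the others are low.
- With probability $4g_l$, draw $Y_l$ uniformly from $[-2,2]$ and then a destination $i$ with probability $r_{li}(Y_l)$. Coordinate $i$ is high if $i\le m$, and the remaining coordinates are low.

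Then $p_j(q\mid x)=\mu_j+g_j(2-q_j)+\sum_{l<j}g_l\int_{-2}^{q_l}r_{lj}$, which is (7). ∎

We call $r_{li}$ the *routing probabilities*. Any routing probability left unassigned below goes to $m+1$.

### Proof of Theorem 1

In both models, $Y$ has a conditional density that depends on $X$ only through the group. For any ordering and indices, the sequential quantiles are thus linear combinations of the group dummies. This proves the last assertion. We drop the superscript $S$.

**Part (a).** Label the equations after the first by $(t,d)$, with $1\le t\le M$ and $d\in\{1,2,3\}$, in lexicographic order. Take $\kappa_1=1/4$ and $\kappa_j=1/(4(m-1))$ for $2\le j\le m$. Let
$$\phi(u)=\int_0^u(1-4|v|)_+\,dv .$$
This function is odd, nondecreasing, 1-Lipschitz and bounded by $1/8$. It equals $u-2u^2$ on $[0,1/4]$.

Apply Lemma 1 with $q^*=0$ and the following choices.

- Equation 1 has $g_1=4f$. In group 1 it routes to $(1,1)$ with probability $\phi'$.
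- Equation $(t,d)$ has density $f$ in group $d$ and $4f$ in the other groups. For $t<M$, in each group $d'\ne d$ it routes to $(t+1,d')$ with probability $\phi'$.

Thus $(t,d)$ receives mass only in group $d$, from at most two equations, which we call its parents. We have $\mu_j\ge\kappa_j-9f>0$ and $\mu_0\ge1/2-16mf>0$. Formula (7) gives Assumptions 1 and 2 with the stated constants.

**Step 1. Estimating equations and noise.** The regressor takes six values, so almost surely each QR has at most six zero residuals. Put $U_j=\mathbb E_n[X(I[T_{\hat B}>j]-\pi_j)]$, so that $U_0=0$. The QR subgradient condition gives $\|U_j-\tau_jU_{j-1}\|\le C/n$, and hence $\|U_j\|\le Cj/n$. Since $1-\tau_j\le C/m$ for $j\ge2$,
$$\big\|\mathbb E_n[X(I[T_{\hat B}=j]-\kappa_j)]\big\|=\|U_{j-1}-U_j\|\le C/n. \tag{8}$$

Call a coefficient vector *admissible* if its six fitted values lie in $[-2,2]$. Define
$$\nu_j=f^{-1}\Big(n^{-1}+\sup_A\big\|(\mathbb E_n-E)X(I[T_A=j]-\kappa_j)\big\|\Big),$$
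where the supremum is over matrices with admissible columns. For such $A$, the event $T_A=j$ says that $Y_j>X^\top a_j$ and that $Y_l\le X^\top a_l$ for each parent $l$. These events form a class of bounded VC dimension. They lie within $\{Y_j\ge-2\}$, which has probability at most $C/m$ if $j\ge2$. By (F2),
$$E\nu_1^2\le Cm^2/n,\qquad E\nu_j^2\le Cm/n\quad(j\ge2). \tag{9}$$
In particular, $\max_j\nu_j=o_p(1)$.

**Step 2. One equation.** Suppose that $\hat\beta_1,\dots,\hat\beta_{j-1}$ are admissible, and let $j=(t,d)$. Write $\hat q_l(d,s)$ for the fitted value of $\hat\beta_l$ at $(D,S)=(d,s)$. Define $y_j^0$ and $y_j$ by
$$\sum_{l\text{ parent of }j}\phi(\hat q_l(d,s))=y_j^0+sy_j,\qquad s=\pm1 .$$
Then $|y_j^0|+|y_j|\le1/4$. By (7), the population version of the moment in (8), at an admissible $a_j$, is
$$-E[g_jXX^\top]a_j+4fE\big[XI[D=d](y_j^0+Sy_j)\big]=:-E[g_jXX^\top](a_j-\beta_j^\circ).$$

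The matrix $E[g_jXX^\top]$ has eigenvalues at least $f/3$. It is block diagonal, with slope block $f(2I_2-w_dw_d^\top)$. So $\beta_j^\circ$ has intercept $4y_j^0$ in group $d$, zero intercepts elsewhere, and slope $\frac43y_jw_d$. Its fitted values lie in $[-1,1]$, and they equal $-\frac23sy_j$ in the groups $d'\ne d$. For the first equation, $\beta_1^\circ=0$.

Suppose that $\nu_j$ is small. For a unit vector $u$, the component along $u$ of the sample moment at $a_j=\beta_j^\circ+\delta u$ is nonincreasing in $\delta$. At $\delta=C_1\nu_j$ it is at most $-(C_1/3-1)f\nu_j$, and $f\nu_j\ge1/n$. For a large constant $C_1$, (8) therefore forces
$$\|\hat\beta_j-\beta_j^\circ\|\le C_1\nu_j. \tag{10}$$
In particular, $\hat\beta_j$ is admissible. By induction, (10) holds for all $j$ with probability tending to one.

**Step 3. The initial error.** For admissible $a_1$, the difference $I[Y_1>X^\top a_1]-I[Y_1>0]$ vanishes outside an event of probability $16f$. By (7), (8) and (F2),
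$$\hat\beta_1=(4f\Sigma)^{-1}\mathbb E_n\big[X(I[Y_1>0]-1/4)\big]+O_p\big(\sqrt{m/n}\big).$$
Let $\zeta$ be the inner product of $w_1$ with the slope of $\hat\beta_1$. The law of $(X,I[Y_1>0])$ does not depend on $m$, so $\sqrt n\,\zeta/m$ has a nondegenerate normal limit. Terms of order $\sqrt{m/n}$ or $m^2/n$ are consequently $o_p(|\zeta|)$. Since $\phi(u)=u+O(u^2)$, we get $y_{(1,1)}=\zeta(1+o_p(1))$. Also $y_{(1,2)}=y_{(1,3)}=0$.

**Step 4. Growth.** Put $z_{t,d}=\frac23(-1)^{t-1}\operatorname{sign}(\zeta)\,y_{(t,d)}$ and $\bar\nu_t=\max_d\nu_{(t,d)}$. Step 2 gives
$$\Big|z_{t+1,d}-\tfrac23\sum_{d'\ne d}\phi(z_{t,d'})\Big|\le C\bar\nu_t. \tag{11}$$
Two applications give $(z_{3,1},z_{3,2},z_{3,3})=\frac8{27}|\zeta|(2,1,1)+o_p(|\zeta|)$.

For $t\ge3$, let $\ell_t=\min\{(9/8)^{t-3}|\zeta|/4,\ 1/32\}$. By (9), $\max_t(8/9)^t\bar\nu_t=O_p(\sqrt{m/n})$ and $\max_t\bar\nu_t=o_p(1)$. Hence, with probability tending to one, $\min_dz_{3,d}\ge\ell_3$ and the right side of (11) is at most $\ell_t/8$ for every $t\ge3$.

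Now $\frac43\phi(u)\ge\frac54u$ on $[0,1/32]$. So $\min_dz_{t,d}\ge\ell_t$ implies
$$\min_dz_{t+1,d}\ge\tfrac54\ell_t-\tfrac18\ell_t\ge\ell_{t+1}.$$
With probability tending to one, $|\zeta|\ge n^{-1/2}$. Then $\ell_t=1/32$ for $t\ge3+4.25\log n$, and for large $n$ this range contains every equation $j\ge13\log n$. By (10), the slope of $\hat\beta_{(t,d)}$ has norm at least $2z_{t,d}-C\bar\nu_t\ge1/16-o_p(1)$, uniformly over this range. This proves (a).

**Part (b).** Use the design of Example 1 with four equally likely groups and
$$w_1=(1,0)^\top,\quad w_2=(0,1)^\top,\quad w_3=(1,-2)^\top,\quad w_4=(-2,1)^\top .$$
Let $d_j=1$ for odd $j$ and $d_j=2$ for even $j$. In group $d$, let $Y_j=\sigma_j(d)W_j$, where $W$ is centered Gaussian with unit variances. The correlation of $W_{j-1}$ and $W_j$ is $\varrho<1$ if $d=d_j$, and all other correlations are zero. Within a group, the correlated pairs are disjoint.

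The density $g_j$ at the true thresholds is inversely proportional to $\sigma_j(d)$. Choose the scales so that it equals $200f$ when $j$ is odd and $d\in\{2,3\}$, or when $j$ is even and $d\in\{1,4\}$. Let it equal $2f$ otherwise. For fixed $m$ and $\varrho$, the second derivatives of the $p_i$ are $O(f^2)$. So the assumptions hold with $K=400$ and $L=1$ when $f$ is small.

Up to $O(1/n)$, the estimator solves the sample equations for the moment functions
$$XI[T_A\ge j]\,(I[Y_j\le X^\top a_j]-\tau_j).$$
At $A=B$ these are martingale differences in $j$, and so they are uncorrelated. Their conditional means are $X\,P(T_A\ge j\mid X)$ times
$$P(Y_j\le X^\top a_j\mid T_A\ge j,X)-\tau_j .$$
This last factor vanishes at $B$. It depends only on $a_j$ and, in group $d_j$, on $a_{j-1}$. The only nonzero Jacobian blocks in row $j$ are therefore
$$E[g_jXX^\top]\qquad\text{and}\qquad-\lambda E\big[g_{j-1}I[D=d_j]XX^\top\big].$$
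Here $\lambda=\tau_j-P(W_j\le u_2\mid W_{j-1}=u_1)$, where $u_1,u_2$ are the standardized thresholds of a correlated pair. We have $u_1=\Phi^{-1}(\tau_j)$, and $u_2\to\Phi^{-1}(\tau_j^2)<u_1$ as $\varrho\to1$. Hence $\lambda\to\tau_j$, and for large $m$ we can fix $\varrho$ with $\lambda\ge0.9$.

The sample moments converge uniformly by (F1) and (F2). The $j$th is monotone along rays in $a_j$, and its population derivative in $a_j$ is positive definite. Consistency follows by induction on $j$, as in Step 2, and (F3) applies.

Let $\theta_j$ be the limit of $\sqrt n$ times the $j$th estimated slope. The Jacobian blocks do not mix intercepts and slopes, so
$$\theta_j=100\lambda\,N_j^{-1}w_{d_j}w_{d_j}^\top\theta_{j-1}+\zeta_j,$$
with independent Gaussian vectors $\zeta_j$. For odd $j$,
$$N_j=100(w_2w_2^\top+w_3w_3^\top)+w_1w_1^\top+w_4w_4^\top=\begin{pmatrix}105&-202\\-202&501\end{pmatrix},$$
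and for even $j$ the two coordinates are exchanged. The off-diagonal entry of $N_j^{-1}$ is $202/11801$.

Thus coordinate $d_{j+1}$ of $\theta_j$ equals coordinate $d_j$ of $\theta_{j-1}$ multiplied by $20200\lambda/11801>3/2$, plus independent noise. The coordinates of $\theta_1$ have variance at least $c\tau_1(1-\tau_1)/f^2\ge c/(mf^2)$. One coordinate of $\theta_m$ therefore has variance at least $c(9/4)^{m-1}/(mf^2)$. This exceeds $2^m/f^2$ for large $m$. ∎

### Proof of Theorem 2

The procedure is equivariant under invertible linear maps of $X$, so we take $\Sigma=I_k$. Then $\|X\|\le\xi$, and $\iota^\top X=1$ for some unit vector $\iota$. Matrix norms are operator norms. Put $\check\epsilon=3Km\epsilon$. The hypothesis gives
$$L(\xi\check\epsilon+b)\le\eta\le1/(4m). \tag{12}$$
When a weight has order $j$, the columns after the $j$th are irrelevant, and we set them to their true values.

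**Step 1. Uniform deviations.** Consider the functions $(u^\top X)(v^\top X)h(T_A,X)$, where $\|u\|,\|v\|\le1$, $A$ is arbitrary, and $h(i,x)=\operatorname{clip}(x^\top\Theta_ix)$ for $i\le m+1$. They are bounded by $\xi^2$ and have at most $5mk^2$ parameters. Their subgraphs are described by $O(m)$ polynomial inequalities of bounded degree. By (F1) and (F2), with probability at least $1-1/n$, all their pilot averages are within $f\epsilon/8$ of their expectations. We work on this event.

All weights used by the procedure have this form, since a constant $c$ equals $x^\top(c\iota\iota^\top)x$. Adding $b$ to threshold $l$ amounts to adding $b\iota$ to $a_l$. Moreover, $(u^\top X)\bar h(X)$ is a convex combination of members of the class. Hence, for all such $h$, all $A$ and all $l$,
$$\|(\mathbb E_0-E)\psi_h(A)\|\le\frac{f\epsilon}4,\qquad \big\|(\mathbb E_0-E)XX^\top\{h(\check T^l,X)-h(\check T,X)\}\big\|\le\frac{f\epsilon}4. \tag{13}$$

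**Step 2. Expansion.** For a weight $h$ of order $j$, define
$$G_l(h)=E\Big[XX^\top\sum_ih(i,X)\,\partial_lp_i(B^\top X\mid X)\Big],\qquad J_j=E\big[XX^\top g_j(B^\top X\mid X)\big].$$
By (2) and (A3), $\|G_l(h)\|\le Kf$, $G_j(h)=-J_j$, and $fI_k\preceq J_j\preceq KfI_k$.

Suppose that $\|a_l-\beta_l\|\le\delta\le1/\xi$ for all $l\le j$. Integrate the derivatives along the segment from $B$ to $A$. Assumption 2 and the inequality $E|u^\top X||v^\top X|\le\|u\|\|v\|$ give
$$\Big\|E\psi_h(A)+J_j(a_j-\beta_j)-\sum_{l<j}G_l(h)(a_l-\beta_l)\Big\|\le mLf\xi\delta^2. \tag{14}$$

**Step 3. Locating a fit.** Suppose that $\|\tilde\beta_l-\beta_l\|\le\epsilon$ and $\|G_l(h)\|\le\gamma f$ for all $l<j$, with $h$ as in Step 1. Let $\delta\in[\epsilon,1/\xi]$ satisfy
$$\epsilon/4+m\gamma\epsilon+mL\xi\delta^2<\delta. \tag{15}$$
We claim that (3) has a minimizer and that every minimizer is within $\delta$ of $\beta_j$.

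For every unit vector $u$, (13) and (14) give
$$u^\top\mathbb E_0\psi_h(\tilde\beta_1,\dots,\tilde\beta_{j-1},\beta_j+\delta u)\le f(\epsilon/4-\delta+m\gamma\epsilon+mL\xi\delta^2)<0.$$
So the convex function (3) has a subgradient at $\beta_j+\delta u$ with a positive component along $u$. It is therefore strictly larger at every later point of that ray. The claim follows by compactness of the ball.

**Step 4. Induction over the equations.** We show that, for every $j$,
$$\|\tilde\beta_j-\beta_j\|\le\epsilon,\qquad \max_{l<j}\|G_l(h_j)\|\le f\eta,\qquad \|\tilde J_j-J_j\|\le f\eta. \tag{16}$$
Assume the first inequality for the earlier equations. Apply Step 3 with $\gamma=K$ and $\delta=\check\epsilon$. By (12), the left side of (15) is at most $(\frac1{12}+\frac13+\frac14)\check\epsilon$. Thus $\|\check\beta_j-\beta_j\|\le\check\epsilon$.

For $l\le j$ and $0\le t\le b$, the point $\check A^\top X+te_l$ is within $\xi\check\epsilon+b\le1$ of $B^\top X$ in the supremum norm. Therefore
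$$b^{-1}E\big[XX^\top\{h_j(\check T^l,X)-h_j(\check T,X)\}\big]=E\Big[XX^\top\frac1b\int_0^b\sum_ih_j(i,X)\,\partial_lp_i(\check A^\top X+te_l\mid X)\,dt\Big].$$
By Assumption 2, the right side is within $Lf(\xi\check\epsilon+b)$ of $G_l(h_j)$. By (13), the pilot version of the left side is then within $f\eta$ of $G_l(h_j)$. This pilot version is zero for $l<j$, by (5), and equals $-\tilde J_j$ for $l=j$. This proves the last two inequalities of (16).

Apply Step 3 again, now with $h=h_j$, $\gamma=\eta$ and $\delta=\epsilon$. The left side of (15) is at most $3\epsilon/4$. Hence $\|\tilde\beta_j-\beta_j\|\le\epsilon$, and the induction closes with the same radius.

**Step 5. Bias.** From here on we condition on the pilot sample. Write $\psi=\psi_{h_j}(\tilde B)$ and $\Delta_l=\tilde\beta_l-\beta_l$. By (16), the symmetric matrix $\tilde J_j$ has eigenvalues in $[(1-\eta)f,2Kf]$. By (14),
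$$E\hat\beta_j-\beta_j=\tilde J_j^{-1}\Big\{(\tilde J_j-J_j)\Delta_j+\sum_{l<j}G_l(h_j)\Delta_l+R\Big\},$$
where $\|R\|\le mLf\xi\epsilon^2\le mf\eta\epsilon$. The norm is at most $2m\eta\epsilon/(1-\eta)\le3m\eta\epsilon$. This is (i).

**Step 6. Variance.** Let $v(x)=\sum_i\kappa_i\{h_j(i,x)-\bar h_j(x)\}^2$. The weight lies in $[0,1]$, and $\bar h_j\le1-\pi_j$. Together with (1), this gives
$$f/2\le\kappa_j(1-\bar h_j)^2+\pi_j\bar h_j^2\le v(x)\le\bar h_j(1-\bar h_j)\le v_j .$$
By (2) and (16),
$$\sum_i|p_i(\tilde B^\top x\mid x)-\kappa_i|\le2Kfm\xi\epsilon\le\tfrac23f\eta\le f/6 .$$
So the conditional second moment of $h_j(T_{\tilde B},X)-\bar h_j(X)$ given $X$ lies between $f/3$ and $(1+2\eta)v_j$. Also $\|E\psi\|\le f/6$. Hence
$$(f/4)I_k\preceq\operatorname{Var}(\psi)\preceq(1+2\eta)v_jI_k. \tag{17}$$
Now $n_1\operatorname{Var}(\hat\beta_j)=\tilde J_j^{-1}\operatorname{Var}(\psi)\tilde J_j^{-1}$, and $(1+2\eta)/(1-\eta)^2\le1+7\eta$ for $\eta\le1/4$. This gives (ii).

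**Step 7. Normal approximation.** The variable $u^\top(\hat\beta_j-E\hat\beta_j)$ is an average of $n_1$ independent copies of $W=u^\top\tilde J_j^{-1}(\psi-E\psi)$. Since $\|\psi\|\le\xi$, (17) gives
$$|W|\le4\xi f^{-1/2}\operatorname{Var}(W)^{1/2},\qquad \sigma\ge\frac{\|u\|}{4K\sqrt{fn_1}}. \tag{18}$$
The Berry–Esseen theorem gives the first term in (iii). By (i) and (18), the bias divided by $\sigma$ is at most $12Km\eta\epsilon\sqrt{fn_1}$. This gives the second term. ∎

### Proof of Corollary 1

Put $\Lambda=n^{1/45}$. Then $\epsilon\le C\Lambda^{9/2}n^{-1/2}\log n$ and $\eta\le C\Lambda^{9/2}n^{-1/4}\log n$. Hence $m\eta\to0$ and
$$Km\eta\epsilon\sqrt n\le C\Lambda^{11}n^{-1/4}\log^2n\to0 .$$
Also $\xi^2/(fn)\to0$, so the bound in Theorem 2(iii) tends to zero. By (18) and Chebyshev's inequality, $\hat\sigma^2/\sigma^2=1+O_p(\xi/\sqrt{fn})$. With part (ii), this gives the first two claims.

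By parts (i) and (ii), the conditional mean of $\sum_j\|\hat\beta_j-\beta_j\|_\Sigma^2$ is at most $m\epsilon^2+Cmk/(f^2n)$. This tends to zero. ∎

### Proof of Proposition 1

Use Lemma 1 with $q^*=0$, $g_l=f$ for all $l$, and $r_{lj}=1$ for all $l<j$. The numbers (6) are nonnegative for small $f$.

The $m\times m$ Jacobian $G=(\partial_lp_i)_{i,l}$ is constant and invertible. So is the conditional covariance $\Omega$ of $(I[T_B=i])_{i\le m}$. Chamberlain's bound is therefore
$$\big\{E[(G^\top\Omega^{-1}G)\otimes XX^\top]\big\}^{-1}=(G^{-1}\Omega G^{-\top})\otimes\Sigma^{-1}.$$
By (7), $p_1+\dots+p_j=1-\pi_j-fq_j$. So row $j$ of $G^{-1}$ is $-f^{-1}(1,\dots,1,0,\dots,0)$, with $j$ ones. The $j$th diagonal block is $f^{-2}\operatorname{Var}(I[T_B\le j])\,\Sigma^{-1}=v_jf^{-2}\Sigma^{-1}$. ∎

### Proof of Theorem 3

**Part (a).** For $\Gamma=[\gamma_1,\dots,\gamma_{m+1}]$, put $u_\Gamma(i,x)=\operatorname{sign}(x^\top\gamma_i)$, with $\operatorname{sign}(0)=0$. Let $B^\dagger$ minimize over $A$, to within $1/n$,
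$$\sup_\Gamma\Big|\mathbb E_n\Big[u_\Gamma(T_A,X)-\sum_i\kappa_iu_\Gamma(i,X)\Big]\Big| .$$
By (F1) and (F2), with probability at least $1-1/n$ all these averages are within $C\delta_n$ of their expectations. The expectations vanish at $A=B$. Therefore
$$E\big[u_\Gamma(T_{B^\dagger},X)-u_\Gamma(T_B,X)\big]\le C\delta_n\quad\text{for every }\Gamma. \tag{19}$$

Fix $j$. Take $\gamma_i=\beta_i-\beta_i^\dagger$ for $i\le j$, and $\gamma_i=0$ otherwise. If $i=T_{B^\dagger}<T_B$ and $i\le j$, then $X^\top\beta_i^\dagger<Y_i\le X^\top\beta_i$, so $u_\Gamma(i,X)=1$. Likewise, if $i=T_B<T_{B^\dagger}$ and $i\le j$, then $u_\Gamma(i,X)=-1$.

The integrand in (19) is thus nonnegative. It equals one on the event $\mathcal E_j$ that exactly one of $T_B$ and $T_{B^\dagger}$ is at most $j$. Hence $P(\mathcal E_j)\le C\delta_n$.

Let $\Delta=\beta_j^\dagger-\beta_j$. If $T_B\ge j$ and $Y_j$ lies strictly between $X^\top\beta_j$ and $X^\top\beta_j^\dagger$, then $\mathcal E_{j-1}$ or $\mathcal E_j$ occurs. By (A3) and the bound $|X^\top\Delta|\le\xi\|\Delta\|_\Sigma$,
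$$C\delta_n\ge fE\min\{|X^\top\Delta|,1\}\ge f\min\{\|\Delta\|_\Sigma/\xi,\ \xi^{-2}\}.$$
The hypothesis rules out the second term of the minimum, and (a) follows.

**Part (b).**

**Step 1. The family.** Let $X=(1,V_1^\top,V_2^\top)^\top$, with $V_1,V_2$ independent and uniform on $[-1,1]^N$. For $\omega\in\{-1,1\}^N$ and an angle $\alpha$, put
$$Z_\alpha=\cos\alpha\;\omega^\top V_1+\sin\alpha\;\omega^\top V_2,\qquad\text{so that } |Z_\alpha|\le2N.$$
Let $\gamma=\pi/(16N)$. Label the equations by $(t,\alpha)$, where $1\le t\le N^3$ and $\alpha$ is one of the $32N$ multiples of $\gamma$ modulo $2\pi$. Order them by increasing $t$. Put
$$\lambda_t=\frac{(\cos\gamma)^{N^3-t}}{2N},\qquad R_\alpha=\tan\gamma\;Z_{\alpha+\pi/2},\qquad\text{so that } |R_\alpha|\le1/2 .$$

Apply Lemma 1 with $g_j=f$, $\kappa_j=20f$ and $q^*_{(t,\alpha)}=\lambda_tZ_\alpha$, which is linear in $X$. For $t<N^3$, route $(t,\alpha)$ to $(t+1,\alpha\pm\gamma)$ with probabilities
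$$r_\pm(u)=\tfrac12\pm R_\alpha\sin(Z_\alpha)\cos(u/\lambda_t).$$
Call the functions $R_\alpha\sin Z_\alpha$ and $R_\alpha\cos2Z_\alpha$ *oscillating terms*. Since $Z_\alpha\pm R_\alpha=Z_{\alpha\pm\gamma}/\cos\gamma$,
$$\int_{-2}^{\lambda_tZ_\alpha}r_\pm=1+\tfrac12\lambda_{t+1}Z_{\alpha\pm\gamma}\mp\tfrac12\lambda_tR_\alpha\cos2Z_\alpha\pm\lambda_t\sin(2/\lambda_t)R_\alpha\sin Z_\alpha .$$

Consider (6) for an equation $j$ with $t\ge2$. The linear terms contributed by its two parents cancel $fq_j^*$ exactly. So $\mu_j/f$ equals $16$ plus four oscillating terms with coefficients at most $1/2$ in absolute value. For $t=1$, we have $\mu_j/f=18+\lambda_1Z_\alpha$, where
$$|\lambda_1Z_\alpha|\le(\cos\gamma)^{N^3-1}\le e^{-cN}.$$
Thus $15f\le\mu_j\le19f$ and $\mu_0\ge0.4$. By (7), the resulting law $P_\omega$ satisfies Assumption 1 with the stated constants.

**Step 2. Near orthogonality.** Let $P_*$ be the mixture obtained by deleting all oscillating terms and the terms $\lambda_1Z_\alpha$. Under $P_*$, $Y$ is independent of $X$. Write $dP_\omega/dP_*=1+\chi_\omega$.

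The value of $y$ identifies the mixture component and the destination. So, for each $y$, $\chi_\omega(\cdot,y)$ is a combination of oscillating terms whose coefficients have absolute sum at most $C$, plus a function bounded by $Ce^{-cN}$. In particular, $|\chi_\omega|\le C$.

Suppose that $\omega$ and $\omega'$ agree in between $N/4$ and $3N/4$ coordinates. Multiply an oscillating term for $\omega$ by one for $\omega'$. The product is a quadratic polynomial times a combination of four exponentials $\exp\{\mathrm i(w_1^\top V_1+w_2^\top V_2)\}$, with coefficients of modulus $1/4$. Their frequencies have the form
$$(w_1,w_2)=p\,(\cos\alpha\,\omega,\ \sin\alpha\,\omega)+p'(\cos\alpha'\,\omega',\ \sin\alpha'\,\omega'),\qquad p,p'\in\{\pm1,\pm2\}.$$

One of $|p\cos\alpha|$ and $|p\sin\alpha|$ is at least $1/\sqrt2$. Since $\max(|a+a'|,|a-a'|)\ge|a|$, at least $N/4$ coordinates of $(w_1,w_2)$ have modulus at least $1/\sqrt2$. For such a coordinate $w$, the characteristic function of the uniform law satisfies $|\sin w/w|\le0.92$.

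The polynomial is a sum of $4N^2$ monomials with coefficients at most one in absolute value, each involving at most two coordinates. By independence, the product has expectation at most $4N^2(0.92)^{N/4-2}$ in absolute value. Integrating over $y$ gives
$$|E_*[\chi_\omega\chi_{\omega'}]|\le Ce^{-cN}. \tag{20}$$

**Step 3. Counting.** Two random sign vectors fail the agreement condition with probability at most $2e^{-N/8}$, by Hoeffding's inequality. So for a small $c_1>0$ there is a set $\mathcal W$ of $\lceil e^{c_1N}\rceil$ sign vectors in which every pair satisfies it. Our family is $\{P_\omega:\omega\in\mathcal W\}$.

If $c_1$ is small enough, (20) shows that the Gram matrix of $(\chi_\omega)_{\omega\in\mathcal W}$ has bounded absolute row sums, and hence bounded norm. Every query therefore satisfies
$$\sum_{\omega\in\mathcal W}(E_\omega\varphi-E_*\varphi)^2=\sum_{\omega\in\mathcal W}(E_*[\varphi\chi_\omega])^2\le C .$$

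Answer each query with $E_*\varphi$ whenever that is valid, and with the true expectation otherwise. Fix the algorithm's internal randomness, and consider the run in which every answer is $E_*\varphi$. With $Q$ queries of tolerance $\varsigma$, this is the actual run for all but $CQ/\varsigma^2$ members of $\mathcal W$.

For distinct members, the squared distance between the vectors $\beta_m$ in $\|\cdot\|_\Sigma$ is
$$\frac{\|\omega-\omega'\|^2}{12N^2}\ge\frac1{12N}>\frac4{25k}.$$
So the output of that run is accurate for at most one member. Averaged over $\mathcal W$ and the internal randomness, the probability of success is at most $(1+CQ/\varsigma^2)/|\mathcal W|$. For $Q\le e^{ck}$, $\varsigma=e^{-ck}$ and $c$ small enough, this is at most $e^{-ck}$. ∎
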